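# Stochastic Control with a Distributionally Robust Constraint Against Markov Attacks: Maximal Hardness of Approximation for One System, a Near-Optimal Linear Program for Large Fleets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how well the nominal cost of a Markov decision process with horizon $n$ can be minimized under one distributionally robust constraint. The controller may use its entire history. The attacker chooses transition probabilities from rectangular sets, knowing the time, state, and action. The total cost and total penalty lie in $[0,1]$.

We first consider $N$ subsystems that move independently and share only a constraint with a fixed feasibility margin. One linear program and a switching rule are then optimal up to $O(\sqrt{\log(nN)/N})$, and this rate is tight for the program.

For a single system, we prove the largest possible hardness gap. For every fixed $\delta\in(0,1/3)$, it is PSPACE-hard to distinguish systems where cost and penalty can both be kept below $\delta$ from systems where their sum is always at least $1-\delta$. This holds even when the attacker can shift each probability only by an arbitrarily small fixed amount. The same gap holds unconditionally against dynamic programming with a budget state, and against strategies with $k$ bits of memory on systems of size polynomial in $k$. For general polytopic sets, the exact problem is NEXP-complete over deterministic strategies and EXP-complete over randomized ones.

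## I. Introduction

A cyber-physical system (CPS) should be efficient in ordinary operation and should suffer limited damage when it is attacked. Constrained Markov decision processes (MDPs) express two such requirements under one known model, and they are solved by linear programming [1]. Robust MDPs express one requirement under many models, and they are solved by dynamic programming (DP) when the uncertainty is rectangular [2], [3].

Venkatesh, Dave, Faros, and Malikopoulos [4] join the two formulations. They minimize the cost under the nominal model while bounding the expected penalty under the worst sequence of transition functions. Their DP appends the remaining bound to the state, as do the recursions of Chen and Blankenship [5] and Chow and Pavone [6]. They aim for an efficient solution, and they leave large systems, such as groups of automated vehicles, to future work.

The related literature does not determine what can be computed for this problem. McMahan [7] gives approximation schemes for constraints that can be evaluated recursively. However, Ganguly and Ghosh [8] exhibit a history-dependent strategy whose worst-case performance changes when the attacker sees the history. The constraint written in [4] does not give the attacker that information, whereas its recursion does. Kitamura et al. [9] prove NP-hardness for stationary strategies with several robust constraints. For large systems, linear programming relaxations of weakly coupled MDPs [10], [11] assume a known model.

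In this paper, we settle the worst-case approximability of the problem and give a near-optimal solution for a class of large systems. Our contributions are:

1. A linear program that solves the problem for fleets of independent, possibly different subsystems, with a tight error rate (Theorems 1 and 2).
2. A proof that, unless P = PSPACE, no efficient method for a single system improves in the worst case on tossing a coin between the nominal and minimax strategies (Theorem 3).
3. The same gap, without complexity assumptions, for the DP of [4] and for strategies with limited memory (Theorem 4).
4. The complexity of the exact problem (Theorem 5).

Our switching rule is in the spirit of fallback architectures [12] and safe opponent exploitation [13]. The lower bounds borrow commitments and secret sharing from zero-knowledge proofs [14], and they use IP = PSPACE [15]. Their main new ingredient is a system in which an attacker can stay hidden only by committing to consistent choices, and in which almost no damage is possible without such a commitment.

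Section II states the problem. Section III treats fleets, and Section IV treats single systems. Section V gives an example, and Section VI concludes.

## II. Model

We consider an MDP with a finite state space $\mathcal X$, finite action sets $\mathcal U(x)$, a horizon $n$, and an initial state $x_0$. Each pair $(x,u)$ has a compact set $\mathcal P(x,u)$ of distributions on $\mathcal X$, which contains the nominal distribution $\bar P(\cdot|x,u)$. A *strategy* $g$ selects the action $U_t$ from the history of states and actions, possibly at random. The total cost and total penalty are

$$C=\sum_{t=0}^{n-1}c(X_t,U_t)+c_n(X_n),\qquad D=\sum_{t=0}^{n-1}d(X_t,U_t)+d_n(X_n).$$

A *Markov attack*, or simply an *attack*, is a sequence $P_{0:n-1}$ of transition functions with $P_t(\cdot|x,u)\in\mathcal P(x,u)$ for all $t,x,u$. As in [4], we set

$$\mathcal J(g)=\mathbb E^g_{\bar P}[C],\qquad \mathcal L(g)=\max_{P_{0:n-1}}\mathbb E^g_{P_{0:n-1}}[D].$$

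**Problem 1.** Given a bound $l$, find a strategy that attains
$$V(l)=\min\{\mathcal J(g):\mathcal L(g)\le l\}.$$

**Assumption 1.** On every trajectory that is possible under some strategy and attack, $C$ and $D$ lie in $[0,1]$.

Assumption 1 only fixes the scale. It holds, for instance, when $\mathcal J$ and $\mathcal L$ are failure probabilities. In complexity statements, the data are rational, each $\mathcal P(x,u)$ is given by its vertices, and $n$ is written in unary.

An *adaptive attack* may also let $P_t$ depend on the history. We write $\mathcal L^a(g)$ for the worst expected penalty under adaptive attacks and $V^a(l)$ for the corresponding optimal cost. Clearly $\mathcal L\le\mathcal L^a$ and $V\le V^a$.

**Remark 1.** In [4], strategies are first taken to be Markov and are later allowed to depend on the current bound, which is a function of the history. We allow all strategies. In the recursion of [4], the accumulated penalty plus the current bound is a supermartingale under every adaptive attack. Thus, its output satisfies $\mathcal L^a\le l$ and costs at least $V^a(l)$. The same holds for every feasible Markov strategy, since its worst adaptive attack is Markov by backward induction.

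## III. Linear Programming Decomposition for Fleets

In this section, we show that for many subsystems the robust constraint reduces to $n$ linear inequalities, one for each time at which an attack may begin.

### A. A lower bound

**Definition 1.** A *fleet* consists of $N\ge2$ systems, indexed by $i$, each satisfying Assumption 1. The agent observes all of them and chooses their actions without joint restrictions. The attacker chooses a distribution in $\mathcal P^i(x^i,u^i)$ for each $i$, and the subsystems then move independently. The cost and penalty of the fleet are the averages over $i$.

For each subsystem, we run the robust DP [2], [3]:

$$\lambda^i_n=d^i_n,\qquad Q^i_t(x,u)=d^i(x,u)+\max_{p\in\mathcal P^i(x,u)}\sum_{x'}p(x')\lambda^i_{t+1}(x'),\qquad \lambda^i_t(x)=\min_uQ^i_t(x,u).\tag{1}$$

We call the minimizing actions *minimax actions* and set $\lambda_0=\frac1N\sum_i\lambda^i_0(x^i_0)$. The *exposure* at time $t$ is

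$$A_t=\frac1N\sum_{i=1}^N\Big[\sum_{s<t}d^i(X^i_s,U^i_s)+Q^i_t(X^i_t,U^i_t)\Big].$$

Let $Y_t$ be the same average with $\lambda^i_t(X^i_t)$ in place of $Q^i_t(X^i_t,U^i_t)$. Each bracket is the expected total penalty of some continuation, so it lies in $[0,1]$. We have $Y_0=\lambda_0$ and $Y_n=D$. Under every adaptive attack,

$$Y_t\le A_t,\qquad \mathbb E[Y_{t+1}\mid X_{0:t},U_{0:t}]\le A_t.\tag{2}$$

Minimax actions make the first inequality an equality. The maximizing distributions in (1) do the same for the second.

Let $y^i_t(x,u)\ge0$ range over the nominal occupation measures, that is,

$$\sum_uy^i_0(x,u)=\mathbb I[x=x^i_0],\qquad \sum_{u'}y^i_{t+1}(x',u')=\sum_{x,u}y^i_t(x,u)\bar P^i(x'|x,u).$$

The nominal expectations of $C$ and $A_t$ are linear in $y$, and we denote them by $\mathbb E_y$. We define

$$v(l)=\min_y\big\{\mathbb E_y[C]:\ \mathbb E_y[A_t]\le l,\ \ t=0,\dots,n-1\big\}.\tag{3}$$

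The size of this linear program grows linearly with $N$.

**Lemma 1.** *For every $l\ge\lambda_0$, program (3) is feasible and $v(l)\le V(l)$.*

*Proof.* With minimax actions, (2) shows that $A_t=Y_t$ is a supermartingale. This gives feasibility.

Now let $\mathcal L(g)\le l$ and fix $t$. Consider the attack that is nominal before time $t$ and uses the maximizers in (1) from then on. By (2), its expected penalty is at least the expectation of $A_t$, and $A_t$ has its nominal distribution. Thus, the nominal occupation measures of $g$ are feasible in (3), with objective $\mathcal J(g)$. ∎

### B. A near-optimal strategy for Problem 1

Let $\alpha=\sqrt{\ln(nN)/(2N)}$. The *switching strategy* first solves (3) with the bound $l-2\alpha$. At time $t$, each subsystem independently proposes an action with probability proportional to $y^i_t(X^i_t,\cdot)$, or an arbitrary action if these weights vanish. If the proposals give $A_t\le l-\alpha$, they are applied. Otherwise, all subsystems use minimax actions from time $t$ onward.

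**Theorem 1.** *Consider a fleet with $l-\lambda_0\ge2\alpha$. The switching strategy satisfies $\mathcal L^a\le l$ and $\mathcal J\le v(l-2\alpha)+1/N$, and so does some deterministic strategy. Consequently,*

$$v(l)\le V(l)\le V^a(l)\le v(l)+\frac{2\alpha}{l-\lambda_0}+\frac1N.\tag{4}$$

*Proof.* Fix an adaptive attack. Let $\tau$ be the switching time, with $\tau=n$ if there is no switch. By (2), $\mathbb E[D]\le\mathbb E[Y_\tau]$. Put
$$\xi_t=Y_t-\mathbb E[Y_t\mid X_{0:t-1},U_{0:t-1}].$$
If $\tau=0$, then $Y_\tau=\lambda_0\le l-\alpha$. If $\tau\ge1$, then $Y_\tau\le A_{\tau-1}+\xi_\tau\le l-\alpha+\xi_\tau$. In both cases,
$$Y_\tau\le l-\alpha+\max\{0,\xi_1,\dots,\xi_n\}.$$

Given the past, $Y_t$ is an average of $N$ independent variables in $[0,1]$. Hoeffding's lemma [16] gives $\mathbb E[e^{\theta\xi_t}]\le e^{\theta^2/(8N)}$. By Jensen's inequality, the expected maximum is at most

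$$\min_{\theta>0}\Big(\frac{\ln(n+1)}\theta+\frac\theta{8N}\Big)=\sqrt{\frac{\ln(n+1)}{2N}}\le\alpha.$$

Hence $\mathcal L^a\le l$.

Next, consider the nominal run in which all proposals are applied. There, $A_t$ is an average of independent variables in $[0,1]$, with mean at most $l-2\alpha$. It exceeds $l-\alpha$ with probability at most $e^{-2N\alpha^2}=1/(nN)$. The switching strategy therefore departs from this run with probability at most $1/N$, which proves the cost bound.

The bound on $\mathcal L^a$ holds for every realization of the random numbers used in the proposals. Fixing the realization with the smallest nominal cost gives a deterministic strategy.

Finally, $v$ is convex on $[\lambda_0,l]$ with values in $[0,1]$. Thus, $v(l-2\alpha)\le v(l)+2\alpha/(l-\lambda_0)$, and (4) follows from Lemma 1. ∎

**Remark 2.** The error in (4) does not depend on the state spaces, action spaces, or uncertainty sets. During operation, the subsystems share only one average per step.

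The rate in (4), including its logarithm, cannot be improved.

**Theorem 2.** *Let $n$ be even, $N\ge2$, and $\ln(nN)\le N$. There is a fleet of identical subsystems and a bound $l$ with $l-\lambda_0\ge1/4$, $v(l)=0$, and $V(l)\ge\alpha/8$.*

*Proof.* Let $R=n/2$ and $\eta=\frac14\sqrt{\ln(RN)/N}$, so that $\alpha/4\le\eta\le1/4$. Each subsystem plays up to $R$ rounds of two steps.

1. It either *quits*, which ends its run with cost 1 and penalty 0, or *enters*. Entering draws $\zeta\in\{0,1\}$ with $\mathbb P(\zeta=1)\in[\frac12,\frac12+\eta]$. The nominal probability is $\frac12$.
2. It either *stops*, at cost 1, or *continues*. The attacker may now end the run with penalty $\zeta/2$, plus $\eta/2$ if the subsystem continued. Nominally, this does not happen. In that case, stopping ends the run with penalty 0, and continuing leads to the next round.

Completing all rounds incurs no cost or penalty. Let $l=\frac14+\frac\eta2$. Quitting shows that $\lambda_0=0$. Always entering and continuing has cost 0 and gives $\mathbb E_y[A_t]=l$ for all $t$. Hence $v(l)=0$.

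Suppose that $\mathcal L(g)\le l$ and $\mathcal J(g)<\eta/2$. Let $S_r$ be the fraction of the fleet that stops in round $r$. Let attack $r$ be nominal before round $r$, use the probability $\frac12+\eta$ in that round, and then end all runs. The expected fraction entering round $r$ is at least $1-\mathcal J(g)$. Thus,

$$(1-\mathcal J(g))\big(\tfrac14+\eta\big)-\tfrac\eta2\,\mathbb E_r[S_r]\le\tfrac14+\tfrac\eta2,$$

which gives $\mathbb E_r[S_r]\ge1/2$.

Let $Z_r$ be the likelihood ratio of the draws in round $r$ under attack $r$ against the nominal model. Put $Z=\frac1R\sum_rZ_r$ and $S=\sum_rS_r\le1$. In nominal expectation, $\mathbb E[ZS]\ge1/2$ and $\mathbb E[S^2]\le\mathcal J(g)$. Each $Z_r$ has conditional mean 1 given the earlier rounds, so $\mathbb E[Z_rZ_{r'}]=1$ for $r\ne r'$. Also, $\mathbb E[Z_r^2]\le(1+4\eta^2)^N\le(RN)^{1/4}$. The Cauchy–Schwarz inequality yields

$$\tfrac14\le\mathcal J(g)\big(1+(RN)^{1/4}/R\big).$$

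Since $\ln x\le\sqrt x$, we have $\eta(RN)^{1/4}/R\le1/4$. The factor in parentheses is therefore at most $1/(2\eta)$. This gives $\mathcal J(g)\ge\eta/2$, a contradiction. Hence $V(l)\ge\eta/2\ge\alpha/8$. ∎

## IV. Limits of Approximation for a Single System

In a fleet, the exposure is concentrated under the nominal model, so a harmful attack is noticed after one step. In this section, we show that without such structure no nontrivial guarantee can be computed efficiently.

### A. Networks and tests

**Definition 2.** A *network* is a finite acyclic graph with a start node and three kinds of nodes. At a *decision node*, the agent chooses an outgoing edge. A *terminal* has a label (cost, penalty) in $[0,1]^2$. A *random node* has two outgoing edges, an interval of admissible probabilities for the first edge, and a nominal probability in that interval. We name three types of random nodes.

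| Type | Nominal probability | Admissible interval |
|---|---|---|
| coin | $1/2$ | $[1/2-\rho,\ 1/2+\rho]$ |
| selector | $1/2$ | $[0,1]$ |
| latch | $0$ | $[0,1]$ |

A latch *strikes* if its first edge is taken, and is *quiet* otherwise. A *$\rho$-network* is a network whose random nodes are all coins.

To view a network as an MDP, we give the nodes increasing times in a topological order. We insert waiting states on every edge and after every terminal. An attack then chooses one probability per random node, regardless of how the node is reached.

A run visits each node at most once, so the expected penalty is affine in each of these probabilities. Therefore, $\mathcal L$ is attained by an *extreme attack*, which uses only endpoints of the intervals. Also, $\mathcal L$ is at least the expected penalty of any attack drawn at random before the run.

**Remark 3.** In a $\rho$-network, all sets $\mathcal P(x,u)$ are balls $\{p:\mathrm{KL}(p\,\|\,\bar P(\cdot|x,u))\le r\}$ with one common radius $r$. This radius tends to zero with $\rho$.

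**Definition 3.** A *test* on strings $a\in\{0,1\}^m$ is a finite acyclic graph with decision nodes, query nodes, and terminals marked *pass* or *fail*. A query node has an index $i$ and branches on $a_i$. Several nodes may have the same index. The agent sees only the path taken. We write $W(\sigma,a)$ for the probability that its strategy $\sigma$ passes on $a$.

A strategy has *$k$ bits of memory* if it computes its action and updates a $k$-bit register using only that register, the time, the current state, and a random seed drawn at the start. The seed may have any length.

Repeated queries in a test must receive the same answer. Rectangular uncertainty imposes no such consistency. The next result uses the nominal objective to enforce it.

**Lemma 2.** *Fix a rational $\rho\in(0,1/2)$ and $\delta\in(0,1)$. From a test, one can construct in polynomial time a $\rho$-network and a polynomially bounded integer $B$ with the following properties.*

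*(a) Some deterministic strategy has $\mathcal L^a\le\delta$.*

*(b) If some $\sigma$ has $W(\sigma,a)\ge1/2$ for all $a$, then some deterministic strategy has $\mathcal J\le\delta$ and $\mathcal L\le\delta$.*

*(c) If there is a distribution $\mu$ with $\mathbb E_{a\sim\mu}[W(\sigma,a)]\le\varepsilon$ for all $\sigma$, then every strategy $g$ has $\mathcal J+\mathcal L\ge1-\delta-B\varepsilon$. This remains true when both $\sigma$ and $g$ are limited to $k$ bits of memory.*

*(d) If answers chosen from the history of the test can make every $\sigma$ fail, then every strategy has $\mathcal J+\mathcal L^a\ge1-\delta$.*

*Proof.* We first allow selectors, latches, and a randomized strategy in (b). Appendix A removes all three.

**Parameters.** Fix a rational $\gamma\in(0,\delta/7]$. Let $h$ be the least integer with $(\frac12+\rho)^h\le\gamma$, and let $q=2^{-h}$. A *rare event* is the event that $h$ fresh coins all show heads. It has nominal probability $q$, and probability at most $\gamma$ under any adaptive attack. Set

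$$F=\Big\lceil\tfrac1q\ln\tfrac1\gamma\Big\rceil,\qquad K=\Big\lceil\tfrac1q\ln\tfrac{Fm}\gamma\Big\rceil,\qquad\varphi(j)=1-(1-q)^j.$$

We represent each bit of $a$ as the parity of $K$ *shares*, and we replace each query by $K$ queries that compute this parity. From now on, a *position* $i$ is one of the $mK$ shares. Let $H\ge1$ bound the number of query nodes in the resulting test. Set $M=\lceil8H\ln(1/\gamma)\rceil$ and $B=\lceil FM/\gamma\rceil$.

**Construction.** There is a *cell* $(b,j)$ for each *block* $b=1,\dots,B$ and *level* $j=1,\dots,F$. It has four parts.

- *Latches.* Each position $i$ has two latches, $(i,0)$ and $(i,1)$. A strike leads to junction $(b+1,j)$. After a quiet outcome, the agent either *aborts*, reaching a terminal with label $(1,0)$, or *resumes* the cell's patrol after position $i$.
- *Patrol.* The positions are visited in order. On a rare event, position $i$ is skipped. Otherwise, a selector names a bit $\beta$, and the run enters latch $(i,\beta)$. After the last position, the run moves to the patrol of cell $(b,j+1)$.
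- *Test.* The cell contains a copy of the test, with each query node replaced by a selector. After the selector answers $\beta$ for position $i$, the agent either accepts the answer or *challenges* it by moving to latch $(i,1-\beta)$. Passing leads to a terminal with label $(0,0)$. Failing leads to junction $(b+1,j)$.
- *Junction.* At junction $(b,j)$, the agent either *holds* and enters the test of cell $(b,j)$, or *drops*. A drop leads, on a rare event, to a terminal with label $(0,1)$. Otherwise, it leads to the test of cell $(b,j-1)$, or to a terminal with label $(0,0)$ if $j=1$.

The patrol of cell $(b,F)$ ends at a *final latch*. If this latch is quiet, the run ends with label $(0,0)$. If it strikes, the run moves to junction $(b+1,F)$. Junction $(B+1,j)$ is a terminal with label $(0,\varphi(j))$. At the start, the agent chooses a block $b$ and enters the patrol of cell $(b,1)$.

The graph is acyclic. Indeed, we can order it by blocks, and within a block list the junctions, then the tests, and then the patrol nodes and latches by level and position.

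Informally, the agent must climb the levels to avoid a nominal cost, and a strike is more harmful at a higher level. The same latches serve the patrol and the challenges, and a Markov attack cannot tell these two visits apart.

**Property (a).** Choose block 1, abort at the first opportunity, and drop at the first junction. A positive penalty requires either that the first position is skipped or that the drop ends in its rare event. Thus, $\mathcal L^a\le2\gamma$.

**Property (b).** Choose $b$ uniformly and resume until the first strike. Drop at the first junction and hold at all later ones. In each test, play $\sigma$ afresh and challenge each answer independently with probability $1/(2H)$. After the first strike, abort at any quiet latch. No latch strikes nominally, so $\mathcal J=0$.

Fix an extreme attack. Call a cell *sealed* if each of its positions has at least one quiet latch. We claim that a visit to the test of a sealed cell ends the run with penalty 0 with probability at least $1/(8H)$.

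To see this, choose a string $a^*$ of shares such that every latch $(i,a^*_i)$ is quiet. With probability at least $1/2$, the random choices of $\sigma$ would pass if all answers were taken from $a^*$. Fix such choices and consider that passing path.

- If all selectors on the path agree with $a^*$, the agent passes unless it challenges. It makes no challenge with probability at least $(1-\frac1{2H})^H\ge\frac12$.
- Otherwise, with probability at least $1/(4H)$, the agent's first challenge falls on the first answer that disagrees with $a^*$. This leads to a quiet latch, and the agent aborts.

This proves the claim.

Call a block $b$ *late* if $b=B$, or if some cell $(b,j)$ is sealed while fewer than $M$ later blocks have a sealed cell at level $j$. There are at most $FM+1\le2\gamma B$ late blocks. We set aside three events:

1. The chosen block is late. This has probability at most $2\gamma$.
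2. The patrol skips the first position of the block, if any, at which both latches strike. This has probability at most $\gamma$.
3. The drop ends in its rare event. This has probability at most $\gamma$.

Suppose that none of them occurs. If there is no strike, or if the first strike is at level 1, the penalty is 0. Otherwise, the first strike is at a level $j\ge2$, where the final latch counts as level $F$. The patrol has then completed cell $(b,j-1)$, so this cell is sealed. Since $b$ is not late, at least $M$ later cells at level $j-1$ are sealed. A positive penalty requires the run to survive all their tests, which has probability at most $(1-\frac1{8H})^M\le\gamma$. Hence $\mathcal L\le5\gamma$.

**Property (c).** We draw an attack at random. Independently for each cell, draw a string from $\mu$ and split it into uniformly random shares $a^*$. Every selector for position $i$ in that cell outputs $a^*_i$. Latch $(i,\beta)$ is quiet exactly when $\beta=a^*_i$. All final latches strike, and all coins are nominal.

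Draw the skips of the chosen block in advance. Except with probability $Fm(1-q)^K\le\gamma$, at least one share of every bit is skipped at every level. The remaining shares are then independent and uniform, and the latches they lead to are quiet. Thus, up to the final latch, the history is within $\gamma$ of its nominal law in total variation. The nominal probability of aborting is $\mathcal J$. The run therefore reaches a junction at level $F$ with probability at least $1-\mathcal J-\gamma$.

From then on, every challenge meets a strike. The string of each new test is independent of the past, so that test is passed with conditional probability at most $\varepsilon$. Shares do not help the agent, since a strategy for the original test can generate them from its seed and the answers. This simulation needs no additional memory. Challenges only give up the test. Hence some test is passed with probability at most $B\varepsilon$.

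Since $\varphi(j)=q+(1-q)\varphi(j-1)$, the value of $\varphi$ at the current level is a martingale, if we give the rare terminal of a drop the value 1. Its final value equals the penalty unless a test is passed. As $\varphi(F)\ge1-\gamma$,

$$\mathcal L\ge(1-\mathcal J-\gamma)\varphi(F)-B\varepsilon\ge1-\mathcal J-2\gamma-B\varepsilon.\tag{5}$$

**Property (d).** An adaptive attack behaves nominally until the final latch and strikes there. Afterward, it strikes at every latch, leaves the coins nominal, and chooses shares whose parities make each test fail. The same martingale gives

$$\mathcal L^a\ge(1-\mathcal J)\varphi(F)\ge1-\mathcal J-\gamma.\tag{6}$$

Appendix A preserves (a) and changes each of the other bounds by at most $2\gamma$. Since $7\gamma\le\delta$, this completes the proof. ∎

### B. Hardness of Problem 1

**Theorem 3.** *Fix a rational $\rho\in(0,1/2)$ and $\delta\in(0,1/3)$. For $\rho$-networks in which Problem 1 is feasible with $l=\delta$, it is PSPACE-hard to distinguish the following cases.*

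*(i) Some deterministic strategy has $\mathcal J\le\delta$ and $\mathcal L\le\delta$.*

*(ii) Every strategy, deterministic or randomized, has $\mathcal J+\mathcal L\ge1-\delta$.*

*Proof.* We use Shamir's theorem [15] in the following form. For a language in PSPACE and an input $z$, one can construct in polynomial time a circuit on bits $p_1,r_1,\dots,p_T,r_T$. A prover chooses each $p_i$ knowing the earlier bits, and the $r_i$ are independent fair bits. The largest acceptance probability is 1 if $z$ is in the language, and at most $1/2$ otherwise.

Let $\Phi$ be a 3-CNF formula in these bits and auxiliary ones, such that a transcript extends to a satisfying assignment exactly when it is accepted. Our test reads a string made of $R$ assignments to $\Phi$. For each assignment in turn, it proceeds as follows.

1. The agent chooses $i\in\{1,\dots,T\}$, and the test queries $p_1,r_1,\dots,p_i$.
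2. The agent guesses $r_i$. The test queries $r_i$ and updates its count of correct guesses.
3. The test queries the variables of each clause of $\Phi$. If a clause is violated, the agent passes.

At the end, the agent passes if at least $R(\frac12+\frac1{4T})$ guesses were correct, and fails otherwise. The test has size polynomial in $|z|$ and $R$. Put $\varepsilon=e^{-R/(8T^2)}$.

Suppose that $z$ is in the language. Let $\mu$ draw $R$ independent transcripts of an optimal prover and extend them to satisfying assignments. No clause is violated, and each guess is correct with conditional probability $1/2$. By Hoeffding's inequality, every $\sigma$ passes with probability at most $\varepsilon$.

Suppose instead that $z$ is not in the language. If some assignment violates $\Phi$, the agent passes, so assume that all satisfy it. Let $f(w)$ be the largest acceptance probability after a prefix $w$. Along an accepted transcript, $f$ rises from at most $1/2$ to 1, and it cannot rise at a move of the prover. With $w_i=(p_1,r_1,\dots,p_i)$, this gives

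$$\sum_{i=1}^T\big(f(w_ir_i)-f(w_i)\big)\ge\tfrac12.\tag{7}$$

Let the agent choose $i$ uniformly and guess $\beta$ with probability $\frac12+f(w_i\beta)-f(w_i)$. This is a distribution on $\{0,1\}$, because $f(w_i)$ is the average of $f(w_i0)$ and $f(w_i1)$. By (7), each guess is correct with probability at least $\frac12+\frac1{2T}$, independently across assignments. Thus, the agent passes with probability at least $1-\varepsilon$.

Take $R=8T^2|z|$ and apply Lemma 2 with $\delta/2$. For large $|z|$, we have $\varepsilon\le1/2$ and $B\varepsilon\le\delta/2$. Inputs outside the language then give case (i), and inputs in the language give case (ii). Property (a) gives feasibility. ∎

**Remark 4.** The gap in Theorem 3 is the largest possible. In case (i), use the nominally optimal strategy with probability $\theta$ and the minimax strategy otherwise. Both are found by ordinary DP, and the mixture has $\mathcal J\le1-\theta+\delta$ and $\mathcal L\le\theta+\delta$. Unless P = PSPACE, no polynomial-time method can always certify a point that lies below the line $\mathcal J+\mathcal L=1$ by a fixed amount, even when a point near $(0,0)$ is attainable.

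The next result needs no complexity assumption.

**Theorem 4.** *Fix $\rho$ and $\delta$ as in Theorem 3. For every large $k$, there is a $\rho$-network of size polynomial in $k$ with the following properties.*

*(i) Some deterministic strategy has $\mathcal J\le\delta$ and $\mathcal L\le\delta$.*

*(ii) Every strategy with $k$ bits of memory has $\mathcal J+\mathcal L\ge1-\delta$.*

*(iii) Every strategy has $\mathcal J+\mathcal L^a\ge1-\delta$.*

*Proof.* Let $m=2k$. The test first queries $a_1,\dots,a_m$, with the two branches merging after each query. Then, for $i=1,\dots,m$, the agent names a bit and the test queries $a_i$ again. The agent passes if it names every bit correctly.

An agent that remembers $a$ always passes. Now consider an agent with $k$ bits of memory, and fix its seed. For each content of its register after the first phase, at most one string leads to passing, by induction on $i$. Hence it passes on a uniform string with probability at most $2^{k-m}=2^{-k}$. Finally, answering the opposite of the named bit makes every agent fail.

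Apply Lemma 2 with $\delta/2$. Since $B$ is polynomial in $k$, we have $B2^{-k}\le\delta/2$ for large $k$. ∎

**Remark 5.** On these networks, Problem 1 with $l=\delta$ has optimal cost at most $\delta$. By Remark 1, the DP of [4] returns a strategy that costs at least $1-2\delta$. Thus, that DP is safe, but it can be as conservative as possible for the constraint as written. Part (ii) shows that replacing the bound by any other $k$-bit summary of the history does not help.

Our last result concerns exact solutions and allows general polytopic sets.

**Theorem 5.** *Deciding whether a strategy meets given bounds on $\mathcal J$ and $\mathcal L$ is NEXP-complete for deterministic strategies and EXP-complete for randomized strategies. The deterministic problem remains NEXP-hard when an inverse-polynomial error is allowed in both bounds.*

The proof is in Appendix B. Since P $\ne$ EXP, neither exact problem has a polynomial-time algorithm.

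## V. Numerical Example

We illustrate the results on a system with four steps, whose values can be computed by hand. With fixed probability $1/2$, the run goes directly to a main latch. Otherwise, it goes to a side latch, which ends the run with label $(0,0)$ if quiet and leads to the main latch if it strikes. Both routes arrive at the same time. A strike at the main latch gives the label $(0,1/2)$. If that latch is quiet, the agent chooses between the labels $(0,1)$ and $(1,0)$. We take $l=0.6$.

Let the agent choose $(0,1)$ with probability $\theta$ after the direct route, and $(1,0)$ after the side route, where that choice has no nominal cost. Then

$$\mathcal J=\tfrac12(1-\theta),\qquad\mathcal L=\tfrac12,\qquad\mathcal L^a=\tfrac12\max\{\theta,\tfrac12\}+\tfrac14.$$

Hence $V(l)=0$ and $V^a(l)=0.15$. The DP of [4] uses deterministic strategies, so it must take $\theta=0$ and pay $0.5$.

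Now consider $N=2000$ copies with a shared constraint. Here, $\lambda_0=1/2$, $v(1/2)=0$, and $2\alpha<0.1$. By Theorem 1, the switching strategy meets the bound even against adaptive attacks. Its cost per subsystem is at most $0.0005$.

## VI. Conclusion

In this paper, we examined nominal control under one distributionally robust constraint against Markov attacks. For fleets of independent subsystems with a strictly feasible shared constraint, a linear program and a switching rule are near-optimal, and we found the worst-case order of the program's error. For a single system, any nontrivial approximation is PSPACE-hard, and it may require a number of memory bits that is polynomial in the size of the system. These are worst-case statements about specially built networks. Future work should identify further structure that restores tractability. It should also treat fleets with shared resources, physical interactions, or correlated transitions, which Theorem 1 does not cover.

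## Appendix A - Completion of the Proof of Lemma 2

Let $\kappa$ be $\gamma$ divided by the number of nodes in the network. We replace each selector and latch by a *gadget* of $G$ coins, where $G$ is odd. The nodes of a gadget record the numbers of tosses and heads so far. A selector outputs the majority. A latch strikes when at least $(1+\rho)G/2$ coins show heads.

For each outcome $o$, we define a law $\nu_o$ on the tosses. If $o$ is a selector outcome or "quiet," then $\nu_o$ is the nominal law conditioned on $o$. If $o$ is "strike," then $\nu_o$ is the law of coins with head probability $\frac12+\rho$, conditioned on $o$.

**Claim.** *For some polynomially bounded $G$, each $\nu_o$ is within $\kappa$ in total variation of the law produced by a Markov attack on the gadget. For "quiet," the nominal law has this property.*

For a latch, this follows from Hoeffding's inequality once $e^{-\rho^2G/2}\le\kappa$.

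For a selector, let $\pi$ be the nominal conditional probability of $o$ at the current node. Let $\pi^+$ and $\pi^-$ be its values after a head and a tail. Under $\nu_o$, the next toss is a head with probability

$$\frac12+\frac{\pi^+-\pi^-}{4\pi},$$

which depends only on the node. The attack uses this probability where it is admissible and $1/2$ elsewhere. The two laws can be coupled until an inadmissible node is reached.

Suppose that $r$ tosses remain. Then $|\pi^+-\pi^-|$ is at most the largest point probability of a sum of $r-1$ fair bits, which is at most $r^{-1/2}$. It is zero if the majority is already decided. Put $r_0=\lceil(\kappa\rho)^{-2}\rceil$. At an inadmissible node, either $\pi<\kappa/4$, or $r<r_0$ and the majority is undecided.

The density of $\nu_o$ with respect to the nominal law, given the tosses so far, is $2\pi$. Hence the first case is ever reached with $\nu_o$-probability at most $\kappa/2$. The second case requires the head count after $G-r_0$ tosses to take one of $r_0$ values. This has $\nu_o$-probability at most $2r_0/\sqrt{G-r_0}$, which is at most $\kappa/2$ for a polynomially bounded $G$. This proves the claim.

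**Lower bounds.** Let $g'$ be a strategy in the $\rho$-network. We define a strategy $g$ in the original network. After observing an outcome $o$, it uses its seed to sample tosses from $\nu_o$ and feeds them to $g'$. This needs no additional memory.

The nominal law of a selector gadget is $(\nu_0+\nu_1)/2$. By the claim and a union bound over gadgets, $\mathcal J(g)\le\mathcal J(g')+\gamma$. In the same way, every extreme attack on $g$ is matched within $\gamma$ by an attack on $g'$, so $\mathcal L(g)\le\mathcal L(g')+\gamma$. This also holds for $\mathcal L^a$, which is attained by choosing an endpoint after each history. Thus, (5) and (6) lose at most $2\gamma$.

**Upper bounds.** A strategy for the original network can be used in the $\rho$-network by ignoring the tosses inside gadgets. A Markov attack gives each gadget an outcome probability that does not depend on the route to it. Hence $\mathcal L$ does not increase, and $\mathcal J$ increases by at most $\gamma$. The proof of (a) uses only the rare events, so it is unchanged.

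**Removing randomization in (b).** We use the sampling argument of [17]. A randomized strategy is a mixture of deterministic ones. If the $\rho$-network has $I$ nodes, it has at most $2^I$ extreme attacks. By Hoeffding's inequality and a union bound, there are $2^s=O(I/\gamma^2)$ deterministic strategies whose uniform mixture increases $\mathcal J$ and $\mathcal L$ by at most $\gamma$. The integer $s$ depends only on $I$ and $\gamma$.

Before the start node, we add $s$ groups of $G'$ coins, where $s(2\rho)^{G'}\le\gamma$. The two edges of each coin lead to the same next node, so the tosses are independent under every Markov attack. The parities of the groups are therefore within $\gamma$ of uniform in total variation, and they are exactly uniform nominally. The agent uses them to select one of the $2^s$ strategies. The result is deterministic and has $\mathcal J\le2\gamma$ and $\mathcal L\le7\gamma$.

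In (c) and (d), the attacker leaves the added coins nominal. They then act as part of the agent's seed, and the lower bounds are unchanged. ∎

## Appendix B - Proof of Theorem 5

**Membership.** There are exponentially many histories and exponentially many attacks that use only vertices. A deterministic strategy can be guessed and checked against all these attacks in exponential time. For randomized strategies, take as variables the products of the agent's action probabilities along each history. These variables satisfy linear flow equations, and the expected cost and penalty under each attack are linear in them. This gives a linear program of exponential size.

**Three tests.** Satisfiability of a 3-CNF formula whose clauses are listed by a circuit is NEXP-complete [18]. It is EXP-hard for Horn formulas, since the tableau of a deterministic exponential-time computation is described by Horn clauses with at most three literals.

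Given such a formula, make three copies of each variable and let the $j$th literal of each clause use copy $j$. Add cyclic implications among the copies. This preserves satisfiability and the Horn property. Each clause is now described by triples $(z_j,e_j(0),e_j(1))$ for $j=1,2,3$. Here, $z_j$ is the binary name of a variable, and $e_j(\beta)=1$ exactly when giving its $j$th copy the value $\beta$ satisfies the clause. We set $e_j\equiv0$ if the clause has no literal in copy $j$.

Let $\Phi$ be a polynomial-size 3-CNF formula, in $m$ variables, whose satisfying assignments are these descriptions together with auxiliary bits. Test $j$ queries $z_j$, lets the agent choose $\beta$, queries $e_j(\beta)$, and then queries the variables of every clause of $\Phi$. The agent passes if $e_j(\beta)=1$ or if $\Phi$ is violated. All runs make the same number $H$ of queries.

Let $W(\sigma,a)$ be the probability of passing for a uniform $j$, and put $\omega(\sigma)=\min_aW(\sigma,a)$. A strategy $\sigma$ gives each copy of each variable a probability of being true. We have $\omega(\sigma)\ge1/3$ exactly when, in every clause, the probabilities of the literals sum to at least 1. Therefore:

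- If the formula is satisfiable, some deterministic $\sigma$ has $\omega(\sigma)\ge1/3$.
- If it is unsatisfiable, every deterministic $\sigma$ has $\omega(\sigma)=0$.
- If it is an unsatisfiable Horn formula, every randomized $\sigma$ has $\omega(\sigma)<1/3$. Otherwise, setting to true exactly the variables of probability 1 would satisfy it.

**The network.** Let $w=1/(2m+1)$, $\theta=1/(2H)$, and $s=(1-\theta)^H\ge1/2$. Each position $i$ has latches $(i,0)$ and $(i,1)$. A strike gives the label $(0,1/2)$. After a quiet outcome, the agent chooses between the labels $(0,1)$ and $(1,0)$. The probabilities given in the following two branches cannot be attacked.

1. With probability $1-w$, a uniform position $i$ is drawn. A selector names $\beta$, and the run enters latch $(i,\beta)$.
2. With probability $w$, the run meets an entry latch. If that latch is quiet, the label is $(0,0)$. If it strikes, test $j$ is run for a uniform $j$, with selectors as query nodes. After each answer $\beta$ for a position $i$, the run is diverted to latch $(i,1-\beta)$ with probability $\theta$. Failing gives the label $(0,1/2)$, and passing gives $(0,(1-\theta)/2)$.

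Define
$$l(\sigma)=1-\frac w2-\frac{w\theta s}2\,\omega(\sigma).$$

**From $\sigma$ to a strategy.** Play $\sigma$ in the tests. At a quiet latch, choose the label $(0,1)$ in branch 1 and $(1,0)$ in branch 2. Then $\mathcal J=0$, and the penalty in branch 2 never exceeds $1/2$.

Fix an extreme attack. If both latches of some position strike, the expected penalty is at most
$$(1-w)\Big(1-\frac1{2m}\Big)+\frac w2=1-\frac{3w}2\le l(\sigma).$$
If the entry latch is quiet, it is at most $1-w\le l(\sigma)$.

In the remaining case, choose $a^*$ with every latch $(i,a^*_i)$ quiet. Consider a value of $j$ and choices of $\sigma$ that pass on $a^*$. If all answers on that path agree with $a^*$, the test is completed with probability $s$, which lowers the penalty by $\theta/2$. Otherwise, the run is diverted at the first disagreement with probability at least $s\theta$, which lowers the penalty by $1/2$. Thus, branch 2 has conditional expected penalty at most $\frac12-\frac{\theta s}2W(\sigma,a^*)$. Hence $\mathcal L\le l(\sigma)$.

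**From a strategy to $\sigma$.** Given $g$, let $\sigma$ be its play in the tests. The history before the choice of $\beta$ is determined by $j$ and $z_j$, so $\sigma$ is deterministic if $g$ is.

For a string $a$, let all selectors answer according to $a$, let latch $(i,\beta)$ be quiet exactly when $\beta=a_i$, and let the entry latch strike. Each history in branch 1 has at most twice its nominal probability, so this branch contributes at least $1-w-2\mathcal J(g)$. Branch 2 contributes $w\big(\frac12-\frac{\theta s}2W(\sigma,a)\big)$. Maximizing over $a$ gives
$$\mathcal L(g)+2\mathcal J(g)\ge l(\sigma).$$

**The threshold.** Set $l=1-w/2-w\theta s/6$. A strategy with $\mathcal J=0$ and $\mathcal L\le l$ exists exactly when some $\sigma$ of the same kind, deterministic or randomized, has $\omega(\sigma)\ge1/3$. This proves both hardness claims. If the formula is unsatisfiable, every deterministic strategy has $\mathcal L+2\mathcal J\ge l+w\theta/12$, which gives the inverse-polynomial gap. ∎
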